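# Consistent First-Order Rewritability of Self-Join-Free Queries Is Undecidable for Primary Keys and Two Composite Foreign Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hannula and Wijsen (PODS 2022) showed how to decide whether a self-join-free Boolean conjunctive query has a consistent first-order rewriting under primary keys and foreign keys, with symmetric-difference repairs. Their foreign keys are unary, and they are *about the query*: the query, read as a database, satisfies them. They left the removal of these two restrictions as an open task.

We show that the restrictions cannot both be removed. First-order rewritability is undecidable for self-join-free queries with an acyclic attack graph and two composite foreign keys, only one of which is not about the query. Unless P = NP, the same class contains a problem in coNP that is neither in P nor coNP-complete. Under the Exponential Time Hypothesis, it contains problems whose complexity is quasi-polynomial.

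These results also hold for acyclic sets of foreign keys of one fixed arity, if arbitrarily many foreign keys not about the query are allowed.

**Keywords:** consistent query answering · primary key · foreign key · undecidability

## 1 Introduction

In consistent query answering (CQA) [1], an inconsistent database stands for the set of its *repairs*: the consistent databases whose symmetric difference with it is minimal under inclusion. A Boolean query is certain if all repairs satisfy it. For primary keys and a self-join-free conjunctive query, testing certainty is in FO, L-complete, or coNP-complete, and the case can be read off the query [2, 3].

Hannula and Wijsen [4] added foreign keys, which a repair may satisfy by inserting facts. For a query $q$ and a set $\mathcal{FK}$ of foreign keys, they studied the following problem.

> **Problem** $\mathsf{CERTAINTY}(q,\mathcal{FK})$.
> **Input:** A database instance $\mathbf{db}$.
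> **Question:** Do all repairs of $\mathbf{db}$ for the primary keys and $\mathcal{FK}$ satisfy $q$?

They proved that membership of this problem in FO is decidable if $q$ is self-join-free and the foreign keys are unary and about $q$. They proposed lifting the last two assumptions [4, Section 9]. Aboutness may look like a mere convention for writing queries. The next example shows what it excludes.

Let $q_0=\{N(\underline{x},y,0),\,M(\underline{x,y,0})\}$, with primary keys underlined. The foreign key $N[1,2,3]\to M$ copies $N$ into $M$, and is about $q_0$. The foreign key $M[2,3,1]\to M$ closes $M$ under rotation, and is not about $q_0$. Consider this database:

$$
\begin{array}{ll}
N(\underline{2},1,0),\ N(\underline{2},0,3), & \qquad M(\underline{2,1,0}),\\
N(\underline{3},2,0),\ N(\underline{3},0,4), & \qquad M(\underline{1,0,2}),\\
N(\underline{4},3,0), & \qquad M(\underline{0,2,1}).
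\end{array}
$$

Every repair keeps the three $M$-facts, and hence some $N$-fact with key 2. To falsify $q_0$, it must keep $N(\underline2,0,3)$ and insert all rotations of $M(\underline{2,0,3})$. One of them is $M(\underline{3,2,0})$, so the repair must also keep an $N$-fact with key 3. One round later it is forced to keep $N(\underline4,3,0)$. Thus $q_0$ is certain.

Such cascades underlie the *block-interference* of [4]. The new feature here is that the value of $x$ in one match of the query becomes the value of a different variable, $y$, in the next match. With wider atoms, successive matches can be forced to be successive configurations of a machine.

Let $\mathcal T$ be the class of pairs $(q,\mathcal{FK})$ in which $q$ is a self-join-free Boolean conjunctive query with an acyclic attack graph, and $\mathcal{FK}$ consists of two foreign keys, exactly one of which is about $q$. Without the foreign keys, all these problems are in FO.

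**Theorem 1.** *It is undecidable, given $(q,\mathcal{FK})\in\mathcal T$, whether $\mathsf{CERTAINTY}(q,\mathcal{FK})$ is in FO. This remains so under the promise that the problem is either in FO or coNP-complete.*

One might still hope for a dichotomy between P and coNP-complete with an undecidable boundary. Unless P = NP, there is none.

**Theorem 2.**

1. *If P ≠ NP, then for some $(q,\mathcal{FK})\in\mathcal T$, the problem $\mathsf{CERTAINTY}(q,\mathcal{FK})$ is in coNP, is not in P, and is not coNP-hard under polynomial-time Turing reductions.*
2. *For every integer $d\ge1$, there is $(q,\mathcal{FK})\in\mathcal T$ such that $\mathsf{CERTAINTY}(q,\mathcal{FK})$ can be solved in time $n^{O(\log^d n)}$ and, assuming the Exponential Time Hypothesis, cannot be solved in time $n^{o(\log^d n)}$.*

Our queries have seven atoms and contain constants. The arity of the two foreign keys is unbounded, and one of them references its own relation. A second construction avoids both features: it uses an acyclic set of foreign keys of arity 25. Their number is then unbounded, and none is about the query.

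Sections 2 and 3 cover related work and definitions. Section 4 translates a machine into a pair in $\mathcal T$ and describes certainty in terms of a graph. Section 5 states the main theorem, from which Theorems 1 and 2 follow. Its upper and lower bounds are the subject of Sections 6 and 7. Section 8 gives the second construction, and Section 9 discusses the scope of the results. Full proofs are in the appendix.

## 2 Related Work

The closest work is [4]. Besides deciding membership in FO, it exhibits NL-complete and P-complete problems, and an NL-hard problem with one atom and one foreign key that is not about the query. For primary keys alone, Hannula [5] recently studied the combined complexity of queries with acyclic attack graphs.

Worst-case bounds for CQA under keys and inclusion dependencies appear in [6, 7, 8], for several notions of repair. Calì, Lembo, and Rosati [6] show that query answering itself is undecidable for keys and unrestricted inclusion dependencies under their semantics. Every problem that we construct is in coNP. What is undecidable here is their classification.

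Fontaine [9] and Lutz and Wolter [10] show that classifying certain families of CQA problems is at least as hard as classifying families of constraint satisfaction problems. Such results do not exclude a dichotomy. Undecidability and non-dichotomy theorems are known for ontology-mediated queries with functional roles or closed predicates [11, 12, 13]. They rely on ontologies or unions of queries that mention the same relation many times.

We borrow three ideas. Hillebrand, Kanellakis, Mairson, and Vardi [14] used Hooper's mortality problem [15] to prove that uniform boundedness of Datalog is undecidable. We use it for the same reason: the input can start a computation in any configuration. Duplicating an atom to simulate a consistent relation is a known device in CQA [2, 5]. Finally, Theorem 2(1) uses Ladner's delayed diagonalization [16].

## 3 Preliminaries

We mostly follow the notation of [4], and write $[m]$ for $\{1,\dots,m\}$.

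### 3.1 Primary Keys

The *primary key* of a relation name is a nonempty initial segment of its positions. Atoms contain variables and constants, and a *fact* contains only constants. A *database instance* is a finite set of facts. Two facts are *key-equal* if they have the same relation name and primary-key values. The classes of key-equal facts of $\mathbf{db}$ are its *blocks*. A *rival* of $A\in\mathbf{db}$ is another fact in the block of $A$.

A *Boolean conjunctive query* $q$ is a finite set of atoms. It holds in $\mathbf{db}$ if $\theta(q)\subseteq\mathbf{db}$ for some valuation $\theta$ of its variables. It is *self-join-free* if no relation name occurs twice. We then refer to an atom by its relation name.

For an atom $F\in q$, let $F^{+}$ be the closure of the key variables of $F$ under the functional dependencies given by the primary keys of the other atoms. In the *attack graph*, $F$ has an edge to another atom $F'$ if there is a sequence of variables outside $F^+$ that starts in $F$, ends in $F'$, and in which consecutive variables share an atom.

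**Theorem 3** ([2]). *If $q$ is self-join-free and its attack graph is acyclic, then $\mathsf{CERTAINTY}(q,\emptyset)$ is in FO.*

### 3.2 Foreign Keys and Repairs

A *foreign key* of arity $k$ has the form $R[j_1,\dots,j_k]\to S$, where the $j_i$ are distinct positions of $R$, and the primary key of $S$ has length $k$. For each fact $R(a_1,a_2,\dots)$, it requires an $S$-fact with key $(a_{j_1},\dots,a_{j_k})$. It is *about* $q$ if $R$ and $S$ occur in $q$ and $q$ satisfies it, with variables read as distinct new constants.

An instance is *consistent* if it satisfies the foreign keys and all its blocks are singletons. Write $\mathbf r\preceq\mathbf s$ if $\mathbf{db}\oplus\mathbf r\subseteq\mathbf{db}\oplus\mathbf s$, where $\oplus$ is symmetric difference. Equivalently,

$$\mathbf s\cap\mathbf{db}\subseteq\mathbf r\subseteq\mathbf s\cup\mathbf{db}.\tag{1}$$

A *repair* of $\mathbf{db}$ is a $\preceq$-minimal consistent instance. Only finitely many $\mathbf r$ satisfy (1), so every consistent $\mathbf s$ has a repair $\mathbf r\preceq\mathbf s$. A problem is in FO if its "yes"-instances are defined by a first-order sentence, called a *consistent first-order rewriting*.

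### 3.3 Machines

Consider a deterministic Turing machine with one two-way infinite tape. It is *mortal* if it halts from every state and every tape content, including contents with infinitely many non-blank symbols.

**Theorem 4** (Hooper [15]). *Mortality is undecidable.*

A mortal machine has a uniform bound on the length of its computations. Indeed, with the head at position 0, the configurations that survive $1,2,\dots$ steps form a decreasing sequence of closed sets in a compact space.

A *generator* $G$ is a nondeterministic two-stack machine with output. It has finitely many states, including $\mathit{in}$ and $\mathit{fin}$, a finite nonempty stack alphabet $\Gamma$, and finitely many *instructions* $(\alpha,\mathit{op},\beta)$. Such an instruction leads from state $\alpha$ to state $\beta$. Its operation is $\mathrm{push}_i\,\gamma$, $\mathrm{pop}_i\,\gamma$, $\mathrm{emit}\ 0$, or $\mathrm{emit}\ 1$, where $i\in[2]$ and $\gamma\in\Gamma$. The operation $\mathrm{pop}_i\,\gamma$ applies only if $\gamma$ is on top of stack $i$.

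A *configuration* consists of a state and two infinite words over $\Gamma$. A *run* is a finite sequence of instructions that can be executed from some configuration. Its *output* is the word of emitted bits. It is *accepting* if it leads from $\mathit{in}$ to $\mathit{fin}$. We call $G$ *bounded* if the lengths of all its runs, accepting or not, have a common bound. Define

$$\kappa_G(n)=\text{the number of distinct outputs of accepting runs of length at most } n.$$

The *Exponential Time Hypothesis* (ETH) [17] states that, for some $\epsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\epsilon\nu})$.

## 4 Interference Graphs

Fix a generator $G$. We first express its moves as equalities, and then build the equalities into a query so that each rotation tests one move.

We regard $0$, $1$, $\triangleright$, $\triangleleft$, the states, the stack symbols, and symbols $\langle o\rangle$ for $o\in\{0,1\}^*$ as distinct constants. The *main variables* are

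$$\vec x=(w,p,s_1,s_2,y,c),\qquad \vec x'=(w',p',s_1',s_2',y',c'),\qquad u,\ a,\ t,\ z.$$

Informally, $w$ identifies a moment, $p$ is the state, $s_1$ and $s_2$ point to the stacks, and $y$ names the output so far. Primed variables describe the next moment. The triple $(u,a,t)$ is a memory cell with address $u$. The pair $(c,z)$ will inspect one choice made by a repair.

A *rule* is a conjunction of equalities. Each instruction $(\alpha,\mathit{op},\beta)$ has a rule consisting of $p=\alpha$, $p'=\beta$, $c=0$, $c'=0$, and the following equalities.

| Operation | Equalities |
|---|---|
| $\mathrm{pop}_i\,\gamma$ | $u=s_i,\quad a=\gamma,\quad t=s_i',\quad s'_{3-i}=s_{3-i},\quad y'=y$ |
| $\mathrm{push}_i\,\gamma$ | $u=s_i',\quad a=\gamma,\quad t=s_i,\quad s'_{3-i}=s_{3-i},\quad y'=y$ |
| $\mathrm{emit}\ 0$ | $u=y,\quad y'=a,\quad s_1'=s_1,\quad s_2'=s_2$ |
| $\mathrm{emit}\ 1$ | $u=y,\quad y'=t,\quad s_1'=s_1,\quad s_2'=s_2$ |

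There are two further rules:

$$
\begin{array}{lllll}
\textit{start:} & p=\triangleright, & p'=\mathit{in}, & y'=\langle\varepsilon\rangle, & c'=0;\\
\textit{finish:} & p=\mathit{fin}, & p'=\triangleleft, & c=0, & c'=y.
\end{array}
$$

Number the rules $1,\dots,m$. After padding with $0=0$, write rule $j$ as $\vec\lambda_j=\vec\rho_j$, where both sides have length 9. For valuations $\theta,\eta$, we write $\theta\vdash\eta$ if $\theta$ satisfies some rule and $\theta(\vec x')=\eta(\vec x)$.

Take new *auxiliary variables*: a variable $w^-$, and tuples $\vec e_j,\vec f_j$ of length 9 for $j\in[m]$. Define $m+1$ *segments*, each of length $k=7+18m$:

$$
\begin{aligned}
\vec g_0&=(w,\ \vec x',\ \vec\lambda_1,\vec\rho_1,\dots,\vec\lambda_m,\vec\rho_m),\\
\vec g_j&=(w^-,\ \vec x,\ \vec e_1,\vec f_1,\dots,\vec e_m,\vec f_m)\ \text{ with }\vec f_j\text{ replaced by }\vec e_j\qquad(j\in[m]).
\end{aligned}
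$$

The repetition of $\vec e_j$ tests rule $j$. Thus, for $j\in[m]$,

$$\theta(\vec g_0)=\eta(\vec g_j)\quad\text{implies}\quad\theta\vdash\eta.\tag{2}$$

Let $\vec v$ list all variables, and let $h=(m+1)k$. Define

$$
\begin{aligned}
q_G=\{\,&N(\underline{\vec g_0},\vec g_1,\dots,\vec g_m),\ M(\underline{\vec g_0,\vec g_1,\dots,\vec g_m}),\\
&K(\underline w,\vec v),\ K'(\underline w,\vec v),\ L(\underline u,a,t),\ L'(\underline u,a,t),\ C(\underline c,z)\,\},\\
\mathcal{FK}_G=\{\,&N[1,\dots,h]\to M,\quad M[k+1,\dots,h,1,\dots,k]\to M\,\}.
\end{aligned}
$$

The first foreign key is about $q_G$, and the second is not. Every atom $F\neq C$ has all its variables in $F^+$, so only $C$ can attack. Hence $(q_G,\mathcal{FK}_G)\in\mathcal T$.

The *orbit* $[A]$ of an $N$-fact or $M$-fact $A$ is the set of $M$-facts obtained by cyclically rotating its $m+1$ segments. Two orbits are equal or disjoint. An instance satisfies $\mathcal{FK}_G$ exactly when it includes the orbits of all its $N$-facts and $M$-facts.

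**Definition 5** (Interference graph). The vertices of the *interference graph* of $\mathbf{db}$ are the valuations $\theta$ of $\vec v$ such that $\theta(N),\theta(C)\in\mathbf{db}$ and each of $\theta(K),\theta(K'),\theta(L),\theta(L')$ forms a singleton block of $\mathbf{db}$.

- A vertex $\theta$ is a *source* if $[\theta(N)]\subseteq\mathbf{db}$.
- A vertex $\theta$ is a *sink* if $\theta(N)$ has no rival.
- There is an edge $\theta\to\eta$ if $\theta\ne\eta$, $\theta$ is not a sink, and $[A]=[\eta(N)]$ for every rival $A$ of $\theta(N)$.

Paths may have length zero and may repeat vertices. A path is *complete* if it leads from a source to a sink. A set of $C$-facts *enables* a path if it contains $\theta(C)$ for every $\theta$ on the path. A *selection* consists of one fact from each $C$-block of $\mathbf{db}$.

**Lemma 6.** *For every instance $\mathbf{db}$:*

- *(a) if $\theta\to\eta$, then $\theta\vdash\eta$;*
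- *(b) $\mathbf{db}$ is a "yes"-instance of $\mathsf{CERTAINTY}(q_G,\mathcal{FK}_G)$ if and only if every selection enables a complete path.*

The lemma does not assume that $\mathbf{db}$ is a well-formed encoding of anything. This is what makes the upper bounds possible.

## 5 Main Theorem

A *clause system* has variables $X_1,\dots,X_\nu$ with explicitly listed nonempty finite domains $D_1,\dots,D_\nu$. A *literal* is a condition $X_i\in E$ with $E\subseteq D_i$, and a *clause* is a nonempty disjunction of literals. CNF formulas are a special case.

**Theorem 7.** *For every generator $G$, the problem $\mathsf{CERTAINTY}(q_G,\mathcal{FK}_G)$ has the following properties.*

1. *It is in coNP, and can be solved in time $n^{\kappa_G(n)+O(1)}$ on inputs of size $n$.*
2. *If $G$ is bounded, then it is in FO.*
3. *Given a clause system with $\nu$ variables, and $\nu$ accepting runs of $G$ with distinct outputs, one can construct in polynomial time an instance with one designated block per clause. For every set $\psi$ of these clauses, deleting the designated blocks of the clauses outside $\psi$ yields a "no"-instance if and only if $\psi$ is satisfiable.*

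In short, the problem can express satisfiability with as many variables as $G$ has outputs, and each variable costs the time needed to produce its output.

For Theorem 1, we let $G$ simulate a Turing machine and emit an arbitrary bit after each step. If the machine is mortal, $G$ is bounded. Otherwise, runs of length $O(\ell)$ have $2^\ell$ different outputs, and the problem is coNP-complete. For Theorem 2, we make $\kappa_G$ grow at an intermediate rate. Appendix B gives these arguments and derives the following consequence.

**Corollary 8.** *No computable function of $(q,\mathcal{FK})$ bounds the length of a shortest consistent first-order rewriting for all pairs in $\mathcal T$ that have one.*

## 6 Upper Bounds

The $L$-facts of an arbitrary instance may contain cycles, shared tails, and undefined pointers. Nevertheless, an address used by a vertex has only one content. This suffices to read paths as runs.

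**Lemma 9.** *For every instance $\mathbf{db}$, there is a partial function $\mathrm{name}$ from binary words to constants such that, for every path $\theta_0\to\dots\to\theta_\ell$:*

- *(a) $G$ has a run of length at least $\ell-2$;*
- *(b) if $\ell\ge1$, $\theta_0(c)\ne0$, and $\theta_\ell(c)\ne0$, then $\theta_\ell(c)=\mathrm{name}(o)$ for the output $o$ of an accepting run of length $\ell-2$.*

Call a $C$-block a *hub* if its key is $0$, or if it contains $\theta_\ell(C)$ for a path that satisfies the hypothesis of (b). There are few hubs, and once a fact is chosen in each of them, the other $C$-blocks can be treated independently.

**Lemma 10.** *An instance of size $n$ has at most $\kappa_G(n)+1$ hubs. It is a "no"-instance if and only if there is a set $\sigma_0$, consisting of one fact from each hub, such that*

- *(i) $\sigma_0$ enables no complete path; and*
- *(ii) every other $C$-block contains a fact $B$ such that $\sigma_0\cup\{B\}$ enables no complete path.*

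Items 1 and 2 of Theorem 7 follow by evaluating this criterion (Appendix C).

## 7 Lower Bounds

Conversely, any collection of runs can be planted in an instance. A *wire* is a sequence $\theta_0\vdash\dots\vdash\theta_\ell$ of valuations of the main variables. A finite family of wires is *separated* if

- the values $\theta_0(w),\dots,\theta_\ell(w),\theta_\ell(w')$, taken over all wires, are pairwise distinct; and
- the facts $\theta_i(L)$, taken over all wires, satisfy the primary key of $L$.

**Lemma 11.** *Given a separated family of wires and a finite set $\mathbf c$ of $C$-facts that contains every $\theta_i(C)$, one can construct in polynomial time an instance whose $C$-facts are $\mathbf c$, and whose interference graph is the disjoint union of the wires, suitably extended to the auxiliary variables. Its sources are the first valuations of the wires, and its sinks are the last ones.*

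For item 3 of Theorem 7, a selection chooses a value for each variable and a literal in each clause. We run a wire from each literal to each value that falsifies it (Appendix D).

## 8 Acyclic Foreign Keys of Bounded Arity

The rotation can be replaced with one foreign key per rule. Now let the only auxiliary variables be a tuple $\vec e$ of length 9, let $\vec v$ again list all variables, and put $\vec h_j=(\vec x',\vec\lambda_j,\vec\rho_j)$. Define

$$q_G^\circ=\{N(\underline{\vec v,\vec h_1,\dots,\vec h_m},0),\ O(\underline{\vec x,\vec e,\vec e,1}),\ L(\underline u,a,t),\ L'(\underline u,a,t),\ C(\underline c,z)\}.$$

For each $j\in[m]$, let $\mathcal{FK}^\circ_G$ contain the foreign key from $N$ to $O$ that lists the positions of $\vec h_j$, followed by the last position of $N$. Its arity is $6+18+1=25$. As before, only $C$ can attack.

**Proposition 12.** *Theorem 7 holds for $(q_G^\circ,\mathcal{FK}_G^\circ)$. Consequently, Theorems 1 and 2 and Corollary 8 hold with $\mathcal T$ replaced by the class of pairs in which the query is self-join-free with an acyclic attack graph, and all foreign keys have arity 25 and lead from one relation to one other relation.*

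## 9 Discussion

The decision procedure of [4] cannot be extended to arbitrary foreign keys, even for self-join-free queries that are first-order rewritable under their primary keys. It does not help to allow only two foreign keys. Nor does it help to require that they be acyclic and of arity at most 25.

Insertions are essential to our examples. Suppose repairs were maximal consistent subinstances, as in [7]. For $(q_G,\mathcal{FK}_G)$, they would be the primary-key repairs of what remains after discarding every fact whose orbit is not included in $\mathbf{db}$. This filter is first-order definable, so all these problems would be in FO by Theorem 3.

Both constructions drop the two assumptions of [4] at once. They do not address unary foreign keys that are not about the query, or composite foreign keys that are all about the query. We also do not determine whether a single foreign key suffices for undecidability, and we do not claim that arity 25 is optimal.

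## A Proofs for Section 4

**Proof of Lemma 6(a).** Distinct vertices differ on $w$, because their $K$-facts list all variables and form singleton blocks. In particular, their $N$-facts lie in distinct blocks. We claim:

> (∗) If $\theta\neq\eta$ are vertices, $A$ is key-equal to $\theta(N)$, and $[A]=[\eta(N)]$, then $\theta\vdash\eta$.

The first segment of $A$ is $\theta(\vec g_0)$, and it must equal some segment $\eta(\vec g_j)$. Since $\theta(w)\neq\eta(w)$, we have $j\ne0$. Now (2) gives (∗), which implies (a). ∎

**Proof of Lemma 6(b).** Every repair $\mathbf r$ has the following properties.

- **(R1)** All facts of $\mathbf r\setminus\mathbf{db}$ are $M$-facts, and $\mathbf r$ meets every block of $\mathbf{db}$ with relation name $K$, $K'$, $L$, $L'$, or $C$.
- **(R2)** Every orbit included in $\mathbf{db}$ is included in $\mathbf r$.
- **(R3)** If $A\in\mathbf{db}$ is an $N$-fact and $[A]\subseteq\mathbf r$, then $\mathbf r$ contains $A$ or a rival of $A$.

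Indeed, only $M$ is referenced, so any other inserted fact could be removed. Given this, a violation of one of the remaining claims would allow us to add the missing fact or orbit. Each such change preserves consistency and shrinks the symmetric difference.

($\Leftarrow$) Suppose a repair $\mathbf r$ falsifies $q_G$. By (R1), its $C$-facts form a selection, which by hypothesis enables a complete path $\theta_0\to\dots\to\theta_\ell$. By (R2), $[\theta_0(N)]\subseteq\mathbf r$.

Assume $[\theta_i(N)]\subseteq\mathbf r$. Then $\mathbf r$ contains $\theta_i(M)$, $\theta_i(C)$, and, by (R1), the four singleton blocks of $\theta_i$. Since $\mathbf r$ falsifies $q_G$, it does not contain $\theta_i(N)$. By (R3), it contains a rival $A$ of $\theta_i(N)$. Hence $\theta_i$ is not a sink, so $i<\ell$ and $[\theta_{i+1}(N)]=[A]\subseteq\mathbf r$. By induction we reach $i=\ell$, a contradiction.

($\Rightarrow$) We first show that for every vertex $\theta$ that is not a sink, $\theta(N)$ has a rival $A_\theta$ such that

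$$\text{for every vertex }\eta\ne\theta,\quad [A_\theta]=[\eta(N)]\ \text{ implies }\ \theta\to\eta.\tag{3}$$

If some rival has the orbit of no vertex $\eta\neq\theta$, choose it. Otherwise, every rival has the orbit of some such $\eta$. By (∗), $\eta(w)=\theta(w')$, so $\eta$ is the same for all rivals. Then $\theta\to\eta$, and any rival will do.

Now let $\sigma$ be a selection that enables no complete path. Let $U$ be the set of vertices reachable from a source by a path that $\sigma$ enables. No vertex of $U$ is a sink. Let $\mathbf s$ consist of the following facts:

- the facts of $\sigma$;
- $A_\theta$ and the facts of $[A_\theta]$, for every $\theta\in U$;
- one fact from each block of $K$, $K'$, $L$, and $L'$.

In the last item, if a $K$-block and a $K'$-block have the same key and are not both singletons, we choose facts with different non-key values. This is possible by choosing in a block of size at least two last. We treat $L$ and $L'$ in the same way.

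The instance $\mathbf s$ is consistent. Take a repair $\mathbf r\preceq\mathbf s$. By (1) and the primary keys, $\mathbf r$ contains every $A_\theta$ with $\theta\in U$, and agrees with $\mathbf s$ on $K,K',L,L',C$.

Suppose $\eta(q_G)\subseteq\mathbf r$. By (R1) and our choices, $\eta$ is a vertex with $\eta(C)\in\sigma$. Moreover $\eta\notin U$, since otherwise $\mathbf r$ would contain both $\eta(N)$ and its rival $A_\eta$. In particular, $\eta$ is not a source, so $[\eta(N)]\not\subseteq\mathbf{db}$.

On the other hand, $[\eta(N)]\subseteq\mathbf r\subseteq\mathbf s\cup\mathbf{db}$. Hence $[\eta(N)]$ meets, and therefore equals, $[A_\theta]$ for some $\theta\in U$. By (3), $\theta\to\eta$, so $\eta\in U$. This contradiction shows that $\mathbf r$ falsifies $q_G$. ∎

## B Proofs for Section 5

We derive the consequences of Theorem 7, which is itself proved in Appendices C and D. Note that $(q_G,\mathcal{FK}_G)$ is computable from $G$. By Lemma 6, certainty is decidable when both $G$ and $\mathbf{db}$ are given.

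### B.1 Proofs of Theorem 1 and Corollary 8

Let $H$ be a Turing machine as in Section 3.3, with tape alphabet $\Gamma$. We define a generator $G$ whose states include those of $H$. Stack 1 holds the tape to the left of the head. Stack 2 holds the rest, with the scanned symbol on top.

Consider a transition from $\alpha$ to $\beta$ that reads $\gamma$ and writes $\gamma'$. It is simulated by chains of instructions that start in $\alpha$ and have their own intermediate states:

- for a right move: $\mathrm{pop}_2\,\gamma$, $\mathrm{push}_1\,\gamma'$, emit;
- for a left move, one chain for each $\delta\in\Gamma$: $\mathrm{pop}_2\,\gamma$, $\mathrm{push}_2\,\gamma'$, $\mathrm{pop}_1\,\delta$, $\mathrm{push}_2\,\delta$, emit.

The last instruction comes in four versions: it emits 0 or 1, and enters $\beta$ or the new state $\mathit{fin}$. From the new state $\mathit{in}$, the generator emits 0 and enters any state of $H$.

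*Suppose $H$ is mortal.* Then its computations have at most $b$ steps, for some $b$. A run of $G$ consists of at most four initial instructions, at most $b$ whole chains, and at most four further instructions. So $G$ is bounded, and the problem is in FO by Theorem 7(2).

*Suppose $H$ is not mortal.* For each $\ell\geq1$, it has a computation of $\ell$ steps. We can find one in time $2^{O(\ell)}$ by trying all states and all contents of the $2\ell+1$ cells around the head. For each $o\in\{0,1\}^\ell$, this computation gives an accepting run of length at most $5\ell+1$ with output $0o$. Taking $\ell=O(\log\nu)$, we obtain $\nu$ accepting runs with distinct outputs in time polynomial in $\nu$. By Theorem 7(1) and (3), the problem is coNP-complete.

It remains to show, without complexity assumptions, that the problem is not in FO in this case. Take Boolean variables $X_0,\dots,X_\nu$ and the clauses $X_0=0$ and $X_\nu=0$. For each $i\in[\nu]$, add two clauses expressing $X_i=X_{i-1}$ and two expressing $X_i\ne X_{i-1}$. Theorem 7(3) gives an instance of size polynomial in $\nu$.

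Given bits $b_1,\dots,b_\nu$, delete the blocks of the clauses for $X_i\neq X_{i-1}$ if $b_i=0$, and those for $X_i=X_{i-1}$ if $b_i=1$. The result is a "no"-instance exactly when $\sum_i b_i$ is even. The presence of each fact depends on at most one bit. A first-order rewriting would therefore give circuits of constant depth and polynomial size for parity, and these do not exist [18].

Theorem 1 now follows from Theorem 4. ∎

For Corollary 8, suppose there were a computable bound. Then $H$ would be immortal exactly when each of the finitely many sentences within the bound errs on some instance. This condition is semi-decidable. Mortality is also semi-decidable, by searching for an $\ell$ such that no computation has $\ell$ steps. This contradicts Theorem 4. ∎

### B.2 Proof of Theorem 2

For a deterministic one-tape machine $T$ with unary input, define a generator $G_T$ as follows. It first pushes a new bottom marker on both stacks. Any number of times, it then pushes an input symbol on stack 2 and emits 1. Finally, it simulates $T$ as above, without emitting, and enters $\mathit{fin}$ if $T$ accepts. A popped marker is pushed back at once and read as a blank, so the initial stack contents play no role.

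The outputs of accepting runs are exactly the words $1^i$ that $T$ accepts. If $T$ accepts $1^i$ in $\tau(i)$ steps, then every accepting run with that output has length at least $\tau(i)$ and at most $O(i+\tau(i)+1)$. Write $\Pi_T$ for $\mathsf{CERTAINTY}(q_{G_T},\mathcal{FK}_{G_T})$. By Theorem 7, $\Pi_T$ is in coNP, and:

- **(F)** If $T$ accepts finitely many inputs, then $\Pi_T$ is in P.
- **(C)** If $T$ runs in polynomial time and accepts all but finitely many inputs, then $\Pi_T$ is coNP-hard.

**Item 1.** Fix effective enumerations of the clocked polynomial-time machines and of the clocked polynomial-time oracle machines. Let $D$ be a procedure that receives a description of $T$ and works through stages $0,1,2,\dots$

- In stage $2j$, it searches for an instance on which the $j$th machine disagrees with $\Pi_T$.
- In stage $2j+1$, it searches for a formula whose satisfiability is decided wrongly by the $j$th oracle machine with oracle $\Pi_T$.

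A stage ends when its search succeeds. All tests are effective, because $\Pi_T$ is decidable uniformly in $T$.

By the recursion theorem, there is a machine $T$ that behaves as follows on input $1^i$. It writes down its own description, simulates $D$ on this description for $i$ steps, and accepts exactly when the current stage is even. The description does not depend on the input, so $T$ runs in polynomial time.

If an even stage never ends, then $\Pi_T$ is in P, and it is coNP-hard by (C). If an odd stage never ends, then SAT is polynomial-time Turing reducible to $\Pi_T$, which is in P by (F). Either case gives P = NP. So if P ≠ NP, every stage ends, and $\Pi_T$ is as required.

**Item 2.** Let $T$ compute $\lceil i^{1/d}\rceil$ on input $1^i$, run a binary counter of that length to its end, and accept. For $i\ge1$, we have $2^{i^{1/d}}\le\tau(i)\le2^{O(i^{1/d})}$. Hence $\kappa_{G_T}(n)\le(\log_2 n)^d+1$, and Theorem 7(1) gives the upper bound.

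For the lower bound we use the standard grouping of variables. Take a 3-CNF formula with $\nu$ variables and $O(\nu^3)$ clauses. Split its variables into $\mu=\lceil\nu^{d/(d+1)}\rceil$ groups of size at most $\lceil\nu/\mu\rceil$. Treat each group as one variable that ranges over the truth assignments to the group. This gives an equisatisfiable clause system with $\mu$ variables.

Both this system and the runs with outputs $1^1,\dots,1^\mu$ can be computed in time $2^{O(\nu^{1/(d+1)})}$. By Theorem 7(3), the same bound holds for the construction of the instance, and hence for its size $n$. An algorithm with running time $n^{o(\log^d n)}=2^{o(\log^{d+1}n)}$ would thus solve 3-SAT in time $2^{o(\nu)}$, contradicting ETH. ∎

## C Proofs for Section 6

**Proof of Lemma 9.** Put $\mathrm{cell}(b)=(b_0,b_1)$ if $L(\underline b,b_0,b_1)$ forms a singleton block. Every vertex $\theta$ satisfies $\mathrm{cell}(\theta(u))=(\theta(a),\theta(t))$.

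Let $\mathrm{name}(\varepsilon)=\langle\varepsilon\rangle$. Whenever $\mathrm{cell}(\mathrm{name}(o))=(b_0,b_1)$, let $\mathrm{name}(o0)=b_0$ and $\mathrm{name}(o1)=b_1$.

We also assign to each constant $b$ an infinite word over $\Gamma$. If $\mathrm{cell}(b)=(\gamma,b')$ with $\gamma\in\Gamma$, let $\mathrm{word}(b)=\gamma\cdot\mathrm{word}(b')$. Otherwise, let $\mathrm{word}(b)$ be some fixed infinite word. This determines every letter, even if the pointers form a cycle.

Consider a path $\theta_0\to\dots\to\theta_\ell$. By Lemma 6(a), $\theta_i\vdash\theta_{i+1}$ for all $i<\ell$. No rule allows $p'=\triangleright$ or $p=\triangleleft$. So the start rule can hold only at $i=0$, and the finish rule only at $i=\ell-1$.

Thus each of $\theta_1,\dots,\theta_{\ell-2}$ satisfies the rule of an instruction. By the table in Section 4, that instruction leads from the configuration

$$\bigl(\theta_i(p),\ \mathrm{word}(\theta_i(s_1)),\ \mathrm{word}(\theta_i(s_2))\bigr)$$

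to the corresponding configuration for $\theta_{i+1}$. These instructions form a run, which proves (a).

Under the hypothesis of (b), $\theta_0$ satisfies the start rule, as all other rules require $c=0$. Likewise, $\theta_{\ell-1}$ satisfies the finish rule, as all other rules require $c'=0$. These two rules are incompatible, so $\ell\ge2$, and the run above is accepting. We have $\theta_1(y)=\mathrm{name}(\varepsilon)$. By induction, for $1\le i\le\ell-1$, the value $\theta_i(y)$ is the name of the output of the first $i-1$ instructions. Finally, $\theta_\ell(c)=\theta_{\ell-1}(y)$. ∎

**Proof of Lemma 10.** Distinct vertices have distinct $N$-facts, so there are at most $n$ vertices. A shortest path witnessing a hub therefore has length at most $n$. By Lemma 9(b), at most $\kappa_G(n)$ hubs have a key other than $0$.

On any path, only the first position at which $c\neq0$ can have its $C$-fact outside the hubs. This is immediate from the definition of a hub.

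If a selection enables no complete path, then its restriction to the hubs satisfies (i) and (ii). Conversely, given $\sigma_0$, extend it to a selection $\sigma$ with the facts $B$ from (ii). By the previous paragraph, a path enabled by $\sigma$ is enabled by $\sigma_0$ or by one of the sets $\sigma_0\cup\{B\}$. So it is not complete. The claim follows from Lemma 6(b). ∎

**Proof of Theorem 7(1) and (2).** View valuations as tuples of fixed length. Then vertices, edges, sources, and sinks are first-order definable in $\mathbf{db}$, and hence computable in polynomial time. By Lemma 6(b), a "no"-instance is certified by a selection that enables no complete path. This gives membership in coNP.

The hubs can be computed by graph search. There are at most $n^{\kappa_G(n)+1}$ candidates for $\sigma_0$, and conditions (i) and (ii) can be checked in polynomial time for each. This proves item 1.

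Now suppose that all runs have length at most $b$. By Lemma 9(a), all paths have length at most $b+2$. So we can quantify over paths in first-order logic, and the hubs are first-order definable. There are at most $2^{b+1}$ hubs, so we can also quantify over $\sigma_0$ with a fixed number of variables. The criterion of Lemma 10 is thus a first-order sentence. ∎

## D Proofs for Section 7

**Proof of Lemma 11.** Consider a wire $\theta_0\vdash\dots\vdash\theta_\ell$. Let $\theta_0$ map all auxiliary variables to 0. For $i<\ell$, choose a rule $j$ that $\theta_i$ satisfies, and define $\theta_{i+1}$ on the auxiliary variables so that $\theta_{i+1}(\vec g_j)=\theta_i(\vec g_0)$. This is possible because $\theta_i(\vec x')=\theta_{i+1}(\vec x)$ and $\theta_i(\vec\lambda_j)=\theta_i(\vec\rho_j)$.

Let $A_i$ be the $N$-fact obtained from $\theta_{i+1}(N)$ by rotating segment $j$ to the front. It is key-equal to $\theta_i(N)$. The instance consists of $\mathbf c$ and, for each wire:

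- the facts $\theta_i(N),\theta_i(K),\theta_i(K'),\theta_i(L),\theta_i(L')$ for all $i$;
- the facts $A_i$ for $i<\ell$;
- the orbit $[\theta_0(N)]$.

Since the family is separated, each $\theta_i$ is a vertex. There are no other vertices, because a vertex is determined by its $K$-fact.

Distinct vertices $\theta,\eta$ have distinct orbits $[\theta(N)],[\eta(N)]$. Otherwise, (∗) would give both $\theta\vdash\eta$ and $\eta\vdash\theta$, which separation excludes. So the first valuations are the only sources. Also, $A_i\ne\theta_i(N)$, and $A_i$ is the only rival of $\theta_i(N)$. Hence $\theta_i\to\theta_{i+1}$ is the only edge leaving $\theta_i$. Finally, $\theta_\ell(N)$ has no rival. ∎

**Proof of Theorem 7(3).** Let $\pi_1,\dots,\pi_\nu$ be the runs, with outputs $o_1,\dots,o_\nu$. Treat clauses, literals, and domain values as new constants. Let $\mathbf c$ consist of

- the fact $C(\underline0,0)$;
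- the facts $C(\underline{\langle o_i\rangle},\delta)$ for $i\in[\nu]$ and $\delta\in D_i$;
- for each clause $Z$, the designated block $\{C(\underline Z,\Lambda)\mid\Lambda\text{ is a literal of }Z\}$.

For each clause $Z$, each literal $\Lambda=(X_i\in E)$ of $Z$, and each $\delta\in D_i\setminus E$, we build a wire $\theta_0,\dots,\theta_{\ell+2}$, where $\ell$ is the length of $\pi_i$. The valuation $\theta_0$ satisfies the start rule, $\theta_1,\dots,\theta_\ell$ execute $\pi_i$, and $\theta_{\ell+1}$ satisfies the finish rule. The values are chosen as follows.

- *Identifiers and states.* All values of $w$, and the last value of $w'$, are fresh. The values of $p$ are $\triangleright$, the successive states of $\pi_i$, and $\triangleleft$.
- *Stacks.* For each stack, let $\gamma_1\cdots\gamma_r$ be the part of its initial content that $\pi_i$ reads. Take fresh constants $b_0,\dots,b_r$ and cells $(b_{j-1},\gamma_j,b_j)$ for $j\in[r]$. The pointer is $b_0$ in $\theta_1$. A pop uses the cell at the current pointer. A push of $\gamma$ uses a cell $(b,\gamma,b')$, where $b$ is fresh and $b'$ is the current pointer.
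- *Output.* When the output so far is $o$, the value of $y$ is $\langle o\rangle$. An emit uses the cell $(\langle o\rangle,\langle o0\rangle,\langle o1\rangle)$. The valuations $\theta_0,\theta_{\ell+1},\theta_{\ell+2}$ use this cell for $o=\varepsilon$.
- *Choices.* The pair $(c,z)$ is $(Z,\Lambda)$ in $\theta_0$, is $(\langle o_i\rangle,\delta)$ in $\theta_{\ell+2}$, and is $(0,0)$ elsewhere.

Primed variables take their values from the next valuation, and all values still unspecified are 0. Fresh constants are not shared between wires, so the family is separated. Apply Lemma 11.

Deleting the block of a clause removes the first vertex of each of its wires, and changes nothing else in the graph. After the deletions for $\psi$, the complete paths are therefore the wires of the clauses in $\psi$.

Since the $o_i$ are distinct, a selection amounts to an assignment to $X_1,\dots,X_\nu$ together with one literal from each clause in $\psi$. It enables no complete path exactly when the assignment satisfies all the chosen literals. By Lemma 6(b), the instance is a "no"-instance if and only if $\psi$ is satisfiable. ∎

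## E Proofs for Section 8

**Proof of Proposition 12.** For an $N$-fact $A$, let $[A]$ now be the set of $O$-facts that it references. They all end in the last value of $A$. We redefine the interference graph as follows.

- A valuation $\theta$ is a vertex if $\theta(N),\theta(C)\in\mathbf{db}$, $[\theta(N)]\subseteq\mathbf{db}$, and $\theta(L),\theta(L')$ form singleton blocks.
- A vertex $\theta$ is a source if $\theta(O)\in\mathbf{db}$, and a sink if $\theta(N)$ has no rival.
- There is an edge $\theta\to\eta$ if $\theta(N)$ has exactly one rival $A$, and $\eta(O)\in[A]$.

As before, the graph is first-order definable, distinct vertices have distinct $N$-facts, and the $L$-fact of a vertex forms a singleton block. The $C$-facts matter only through the condition $\theta(C)\in\mathbf{db}$. Apart from these properties, Appendices B–D use the graph only through Lemmas 6 and 11. It thus suffices to prove those two lemmas again.

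*Lemma 6(a).* An edge $\theta\to\eta$ gives $\theta(\vec x',\vec\lambda_j,\vec\rho_j)=\eta(\vec x,\vec e,\vec e)$ for some $j$. So $\theta\vdash\eta$.

*Lemma 6(b), $\Leftarrow$.* Properties (R1) and (R3) hold with $O$ in place of $M$, and without $K,K'$. In place of (R2), every repair contains all $O$-facts of $\mathbf{db}$.

Suppose the $C$-facts of a falsifying repair $\mathbf r$ enable a complete path $\theta_0\to\dots\to\theta_\ell$. Then $\theta_0(O)\in\mathbf r$. If $\theta_i(O)\in\mathbf r$, then $\theta_i(N)\notin\mathbf r$, because $\mathbf r$ falsifies the query. Since $[\theta_i(N)]\subseteq\mathbf r$, property (R3) puts a rival of $\theta_i(N)$ in $\mathbf r$. Hence $i<\ell$ and $\theta_{i+1}(O)\in\mathbf r$. This is contradictory at $i=\ell$.

*Lemma 6(b), $\Rightarrow$.* Define $U$, $\mathbf s$, and $\mathbf r$ as in Appendix A, choosing for $A_\theta$ a rival that does not end in 1 whenever there is one. No $A_\theta$ ends in 0, so every $O$-fact of $\mathbf r$ that ends in 0 belongs to $\mathbf{db}$.

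If $\eta(q_G^\circ)\subseteq\mathbf r$, it follows that $[\eta(N)]\subseteq\mathbf{db}$. As before, $\eta$ is then a vertex with $\eta(C)\in\sigma$ and $\eta\notin U$. It is not a source, so $\eta(O)\in[A_\theta]$ for some $\theta\in U$. Then $A_\theta$ ends in 1, and by our choice it is the only rival of $\theta(N)$. Hence $\theta\to\eta$ and $\eta\in U$, a contradiction.

*Lemma 11.* Extend each wire by letting $\theta_0$ map $\vec e$ to zeros and setting $\theta_{i+1}(\vec e)=\theta_i(\vec\lambda_j)$, where $j$ is a rule that $\theta_i$ satisfies. The instance consists of $\mathbf c$ and, for each wire:

- the facts $\theta_i(N),\theta_i(L),\theta_i(L')$ and the facts of $[\theta_i(N)]$, for all $i$;
- the copy of $\theta_i(N)$ that ends in 1, for $i<\ell$;
- the fact $\theta_0(O)$.

The $N$-facts that end in 0 show that the vertices are exactly the $\theta_i$, and the sinks are the last valuations. A fact $\eta(O)$ begins with $\eta(w)$, while the facts referenced by the rival of $\theta_i(N)$ begin with $\theta_i(w')$ and include $\theta_{i+1}(O)$. By separation, the sources are the first valuations, and the edges are exactly $\theta_i\to\theta_{i+1}$. ∎
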